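# The Price of Steady Rollouts: A Two-Thirds Law and the Optimality of EMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consecutive checkpoints of an autoregressive model often produce different greedy rollouts, and an exponential moving average (EMA) of the weights makes such switches much rarer. We ask whether any other method could do better. In the noisy quadratic model, we charge a learner for its excess loss and for the fraction of prompts whose rollout changes at each step. The least possible charge above the statistical floor is of order $t^{-4/3}$ per step. No learning rate schedule attains this order. An EMA of efficient iterates with weight $t^{-\beta}$, $0<\beta<1$, attains it exactly when $\beta=2/3$. We then compare constants against all learners, including nonlinear ones with unlimited memory. For Gaussian features, an explicit matrix-weighted EMA is optimal up to a factor that tends to one with the effective dimension. For arbitrary prompt distributions in dimension $d$, the best such EMA is optimal up to a factor $O(\log^{1/3}d)$, and this is sharp. The main tool is an optimal transport argument that turns the optimality conditions of a linear filter into a lower bound for all filters.

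## 1 Introduction

A sequence model is trained to predict one token at a time and is then run on its own outputs. An update that barely moves the training loss can therefore replace one generated text with another. Block et al. (2023) quantify this with a *switching cost*: the fraction of prompts on which consecutive checkpoints have different greedy completions. At three stages of one training run they measure 89%, 77% and 53%. For an EMA of the same checkpoints, with weight $\gamma_t\propto t^{-0.67}$, the figures are 4.9%, 2.3% and 1.1%. They propose treating such filters, which they call *stabilizers*, as a design choice alongside the optimizer.

Their theory concerns the quality of a single checkpoint. By that measure it finds no reason to prefer EMA to learning rate decay. It also shows that weights $t^{-\beta}$ with $\beta<1$ are suboptimal for nonsmooth convex problems. The switching cost is a property of the whole sequence of checkpoints, and they do not analyze it. It raises the following question:

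> *How often must an accurate learner change its rollouts? Can any stabilizer, however complicated, switch much less than EMA?*

There is reason to expect that one can. For small steps, the switching cost is proportional to the length of the step and not to its square. In tracking problems with such costs, the optimal rule is known to be nonlinear: it stands still until the error reaches a boundary. We show that this nonlinearity is worth little, and we determine how much it is worth in the worst case.

### 1.1 Contributions

We work in the Gaussian quadratic model of Block et al. (2023, Section 4.3), with general curvature and noise covariance.

**A two-thirds law.** In Section 3 we show that excess loss plus switching cost has optimal order $t^{-4/3}$ per step. The last iterate of SGD pays order at least $t^{-1}$ on average, under every schedule. Among EMAs of efficient iterates with $0<\beta<1$, only $\beta=2/3$ achieves the optimal order.

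**Optimality of EMA in high dimension.** When the switching cost is locally Euclidean, we find the optimal constant up to a relative error that vanishes with the effective dimension (Theorem 2). An EMA attains it, and no assumption on condition numbers is needed.

**The worst-case value of nonlinearity.** At equal loss, the best matrix-weighted EMA switches at most $O(\sqrt{\log d})$ times as often as any learner (Theorem 3 and Corollary 4.1). A matching example shows that the logarithm is necessary.

### 1.2 Related work

Averaging is usually analyzed through the error of the returned model (Polyak and Juditsky, 1992; Li and Gu, 2025; Meterez et al., 2026). Block and Zhang (2025) derive an optimal stabilizer under that criterion, and Au and Block (2026) adapt the optimizer to the average. Disagreement between successive classifiers is known as churn (Milani Fard et al., 2016). We know of no earlier lower bound on switching for statistically efficient learners in this model.

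The closest mathematics is singular stochastic control. Tracking a one-dimensional Brownian motion at a cost proportional to movement is a solved problem (Beneš et al., 1980; Karatzas, 1983). The scaling behind our exponent is the one familiar from proportional transaction costs (Rogers, 2004). In several dimensions, the optimal cost is characterized by a nonlinear eigenvalue problem (Hynd, 2012; Possamaï et al., 2015) or by an infinite linear program (Cai et al., 2017). To our knowledge, it has been evaluated only in special cases, such as radial or separable ones. Ekren et al. (2018) study periodic updating as a tractable substitute.

For *quadratic* movement costs, linear rules are optimal, and the matrix in Theorem 2 is known from that setting (Gârleanu and Pedersen, 2013; Moreau et al., 2017). What is new here is the comparison of linear rules with all rules when movement is charged by a norm.

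Our proof borrows two ideas. One is integration by parts against a Brenier map, as in transport proofs of functional inequalities (Cordero-Erausquin, 2002). The other is to optimize a Gaussian average of a norm and then control the dual norm, as in the theory of $\ell$-position and $K$-convexity (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989).

## 2 Preliminaries

**Learning model.** Fix positive definite $d\times d$ matrices $A$ and $\Omega$. The behavior cloning loss is $\ell_\mu(\theta)=\frac12\|\theta-\mu\|_A^2$, where $\|v\|_A^2=v^\top Av$ and $\mu$ is unknown. The stochastic gradient at step $t$ is $A(\theta-Y_t)$, with independent $Y_t\sim\mathcal N(\mu,\Omega)$.

A *learner* is any sequence $\hat\theta_t$ in which each term is a function of $Y_1,\dots,Y_t$ and independent randomness. It may know everything except $\mu$. This includes every combination of an optimizer and a stabilizer. The sample mean $\bar Y_t$ has the minimax expected loss $\operatorname{tr}(A\Omega)/2t$, and we measure *excess loss* from this floor.

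**Switching cost.** Each parameter and prompt determine a rollout, which is a finite string. Let $\mathrm{sw}(\theta,\theta')$ be the probability, over prompts, that the rollouts of $\theta$ and $\theta'$ differ. We work near a reference parameter, taken to be $0$, and assume the following throughout.

**Assumption 2.1.** There is a norm $N$ such that $\mathrm{sw}(\theta,\theta')/N(\theta-\theta')\to1$ as $\theta,\theta'\to0$ with $\theta\ne\theta'$.

**Example 2.1.** Consider binary rollouts of length $H$. After the prefix $w$, the model emits $1$ if $b_w+\langle a_w,\theta\rangle>0$. The prompt determines the offsets $b_w$ and features $a_w$. Suppose the offsets are i.i.d. with a bounded continuous density $\phi$, where $\phi(0)>0$, and are independent of the features. Suppose each $a_w$ has the law of an integrable vector $a$ whose support spans $\mathbb R^d$.

Given the features, the probability that two rollouts split at $w$ is the probability that both reach $w$, times the integral of $\phi$ between $-\langle a_w,\theta\rangle$ and $-\langle a_w,\theta'\rangle$. As $\theta,\theta'\to0$, the reaching probabilities tend to constants that sum to $H$. Dominated convergence gives
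$$N(v)=\omega\,\mathbb E|\langle a,v\rangle|,\qquad \omega=H\phi(0).\tag{2.1}$$
For centered Gaussian features this norm is Euclidean. For $a$ uniform on the coordinate vectors it is a multiple of the $\ell_1$ norm.

**The price of a learner.** Fix an exchange rate $\lambda>0$ between switching and loss. The cost of one doubling of the training time is
$$\mathcal C_T(\mu)=\sum_{t=T}^{2T}\Big(\mathbb E\,\ell_\mu(\hat\theta_t)-\frac{\operatorname{tr}(A\Omega)}{2t}\Big)+\lambda\sum_{t=T+1}^{2T}\mathbb E\,\mathrm{sw}(\hat\theta_{t-1},\hat\theta_t).$$
With $W_T=\sum_{t=T}^{2T}t^{-4/3}\asymp T^{-1/3}$, the *price* of the learner is
$$\lim_{r\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\|\mu\|_A\le r}\frac{\mathcal C_T(\mu)}{W_T}.$$
The supremum rules out a lucky guess of $\mu$. Let $\rho_\star$ be the infimum of the price over all learners.

**Efficient iterates and EMA.** We call iterates $z_t$ *efficient* if they are affine in $Y_1,\dots,Y_t$ and $\mathbb E|z_t-\bar Y_t|^2=O(t^{-2})$, uniformly over bounded $\mu$. For $A=I$, SGD with step size $1/t$ is efficient, since it equals $\bar Y_t$. For general $A$, run SGD with a constant step size $0<\eta<2/\|A\|_{\rm op}$. Its iterates $\theta_i$ have bounded second moments, so their running mean is efficient:
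$$\frac1t\sum_{i=0}^{t-1}\theta_i=\bar Y_t+\frac{A^{-1}(\theta_0-\theta_t)}{\eta t}.$$

A matrix $\Gamma$ is *stable* if its eigenvalues have positive real parts. For stable $\Gamma$, $\beta\in(0,1)$ and efficient $z_t$, the EMA is
$$\hat\theta_1=z_1,\qquad \hat\theta_t=\hat\theta_{t-1}+t^{-\beta}\,\Gamma\,(z_t-\hat\theta_{t-1}).\tag{2.2}$$
The usual EMA has scalar $\Gamma$. Let $S_\Gamma\succ0$ be the solution of the Lyapunov equation $\Gamma S+S\Gamma^\top=\Omega$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $N^*$ for the dual norm of $N$, and $g$ for a standard Gaussian vector. The letters $c,C$ denote universal positive constants. Constants hidden in asymptotics in $t$ or $T$ may depend on the instance. All proofs are in Appendix A.

## 3 The cost of steady rollouts: a two-thirds law

### 3.1 Learning rate decay is not enough

An SGD step moves the parameter by about $\eta_t$, mostly in the direction of the noise. To stay near the floor, the loss must halve between $T$ and $2T$, so these step sizes must sum to at least a constant.

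**Proposition 3.1.** *Let $\hat\theta_t$ be the last iterate of SGD, with a deterministic initialization and any deterministic step sizes $\eta_t\ge0$. For every $r>0$,*
$$\liminf_{T\to\infty}\sup_{\|\mu\|_A\le r}\mathcal C_T(\mu)>0.$$

### 3.2 The optimal exponent of EMA

Define a loss coefficient, a switching coefficient and their weighted sum:
$$x(\Gamma)=\tfrac12\operatorname{tr}(AS_\Gamma),\qquad m(\Gamma)=\mathbb E\,N(\Gamma S_\Gamma^{1/2}g),\qquad \rho(\Gamma)=x(\Gamma)+\lambda m(\Gamma).$$

**Theorem 1.** *We have $0<\rho_\star<\infty$. Moreover, as $t\to\infty$ and $\mu\to0$, the EMA (2.2) satisfies*
$$\mathbb E\,\ell_\mu(\hat\theta_t)-\frac{\operatorname{tr}(A\Omega)}{2t}=(x(\Gamma)+o(1))\,t^{\beta-2}+O(t^{-3/2}),$$
$$\mathbb E\,\mathrm{sw}(\hat\theta_{t-1},\hat\theta_t)=(m(\Gamma)+o(1))\,t^{-1-\beta/2}.$$
*Its price is $\rho(\Gamma)$ if $\beta=2/3$, and is infinite for every other $\beta\in(0,1)$.*

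A longer averaging window increases the lag and shortens the steps. The two effects balance at $\beta=2/3$, and we fix this exponent from now on. In summary:

> **(R1) Steady rollouts cost $\Theta(T^{-1/3})$ per doubling of training.** EMA with weight proportional to $t^{-2/3}$ achieves this order. Learning rate decay alone pays $\Omega(1)$.

## 4 Optimal stabilizers: EMA against all learners

### 4.1 Gaussian features

**Theorem 2.** *Suppose $N=\|\cdot\|_B$ with $B\succ0$. Let $G\succ0$ solve $GB^{-1}G=A$, and put*
$$D=\operatorname{tr}(G\Omega),\qquad d_{\rm eff}=\frac{D}{\|G^{1/2}\Omega G^{1/2}\|_{\rm op}},\qquad \rho_0=\frac32\Big(\frac{\lambda D}{2}\Big)^{2/3},\qquad \Gamma_0=\Big(\frac{D}{2\lambda^2}\Big)^{1/3}B^{-1}G.$$
*Then*
$$\max\Bigg\{\frac15,\ 1-C\sqrt{\frac{\log(2d_{\rm eff})}{d_{\rm eff}}}\Bigg\}\,\rho_0\ \le\ \rho_\star\ \le\ \rho(\Gamma_0)\ \le\ \rho_0 .$$

The matrices $A$, $B$ and $\Omega$ need not commute. If $B$ is proportional to $A$, then $\Gamma_0$ is scalar. This is the case in Example 2.1 with centered Gaussian features and squared error on the logits, for which $A=\mathbb E[aa^\top]$. The theorem then selects the ordinary EMA with
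$$\gamma_t=\Big(\frac{\pi\operatorname{tr}(A\Omega)}{4\lambda^2\phi(0)^2}\Big)^{1/3}(Ht)^{-2/3}.$$
Its window grows as the two-thirds power of both the training time and the rollout length.

> **(R2) For Gaussian features and large effective dimension, no learner improves on EMA by more than a factor $1+o(1)$.**

### 4.2 Arbitrary prompt distributions

The next result uses nothing about the architecture or the prompts beyond Assumption 2.1.

**Theorem 3.** *The minimum $\rho_{\rm EMA}=\min_\Gamma\rho(\Gamma)$ over stable matrices is attained.*

*(a) For every instance, $\rho_{\rm EMA}\le C\log^{1/3}(2d)\,\rho_\star$.*

*(b) For every $d\ge5$, there is an instance with $N=\|\cdot\|_1$ and $\rho_{\rm EMA}\ge c\log^{1/3}(2d)\,\rho_\star$.*

In part (b), the loss is nearly flat in most directions. A nonlinear stabilizer can then choose, among many updates with almost the same effect on the loss, one that disturbs few prompts.

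The comparison can also be stated without an exchange rate.

**Corollary 4.1.** *Suppose a learner has excess loss at most $xt^{-4/3}$ and expected switching cost at most $mt^{-4/3}$, where $x,m>0$, for all large $t$ and uniformly for $\mu$ near $0$. Then some EMA has $x(\Gamma)=x$ and $m(\Gamma)\le C\sqrt{\log(2d)}\,m$. In the setting of Theorem 2, $xm^2\ge(1-o(1))D^2/8$ as $d_{\rm eff}\to\infty$.*

If all logits are equally noisy, a scalar weight suffices and the logarithm disappears.

**Proposition 4.2.** *In Example 2.1, suppose that $A=\mathbb E[aa^\top]$ and that $a^\top\Omega a$ is almost surely constant. Then some scalar EMA has price at most $(6/\pi)^{1/3}\rho_\star<1.25\,\rho_\star$.*

> **(R3) At equal loss, nonlinearity saves at most a factor $O(\sqrt{\log d})$ in switching.** There are instances on which it saves that much.

### 4.3 Why does nonlinearity help so little?

The lower bounds on $\rho_\star$ in Theorems 1, 2 and 3(a) all come from one inequality.

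**Proposition 4.3.** *Let $P\succ0$ be symmetric, and put $\Gamma=P^{-1}A$ and $S=S_\Gamma$. Define*
$$Z(z)=\lambda^{-1}N^*\big((PSP)^{1/2}z\big),\qquad \alpha=\mathbb E\,Z(g),\qquad L=\max_{|z|=1}Z(z).$$
*For every $s>0$,*
$$\rho_\star\ge\frac34\operatorname{tr}(P\Omega)\,\kappa^{-2/3},\qquad\text{where}\quad \kappa=(\alpha+2sL)\,\frac{1+2s^{-1}\exp(-s^2/4)}{\sqrt{1-\exp(-s^2/2)}}.$$
*The choice $s=2$ gives $\kappa\le9\alpha$.*

A lower bound on movement requires a potential for the tracking error whose gradient stays in $K=\{y:N^*(y)\le\lambda\}$. The natural potential for an EMA is the quadratic $\frac12e^\top Pe$. Its gradient is unbounded, although it typically lies in a multiple of $\alpha K$ when $e$ is the Gaussian error of that EMA.

Another learner may have a very different error distribution. We therefore transport its distribution to a truncated Gaussian inside $K$. The optimal transport map is the gradient of a convex function, and this function serves as the potential.

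## 5 Discussion and conclusion

Once changes of rollout carry a cost, the convex model distinguishes EMA from learning rate decay. It also selects an exponent below one, and it leaves little room for other stabilizers.

**Scope of the model.** The results are asymptotic in $t$ at fixed $d$ and $H$, and the best $\Gamma$ depends on $A$, $\Omega$ and $N$. The exponent $2/3$ assumes a constant exchange rate and efficient iterates. The language model runs of Block et al. (2023) lie outside this setting. Their exponent $0.67$ agrees with ours, but our theorems do not explain that choice.

**Tracking with general norms.** Theorem 3(a) uses the origin of $N$ only to embed it in $L^1$. For an arbitrary norm, the projection onto linear functions of a Gaussian vector has norm $O(\log 2d)$ on vector-valued $L^2$ (Pisier, 1989, Chapter 2). Applying this bound to (A.5) below gives the factor $O(\log^{2/3}2d)$ for every norm. We do not know whether that exponent is sharp. We also leave open whether the logarithm in Theorem 3 can occur when $A\Omega$ is scalar, as it is for well-specified likelihoods.

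## A Proofs

### A.1 From potentials to lower bounds

Recall that $K=\{N^*\le\lambda\}$. Let $\mathcal U$ be the convex set of convex $C^2$ functions on $\mathbb R^d$ whose gradient lies in $K$ and whose Hessian is bounded and Lipschitz. Put
$$\mathcal Lu(z)=\tfrac12\operatorname{tr}\big(\Omega\nabla^2u(z)\big)+\tfrac12\|z\|_A^2 .$$

**Lemma A.1.** *If $u\in\mathcal U$ and $\mathcal Lu\ge\rho>0$ everywhere, then $\rho_\star\ge\rho$.*

*Proof.* After symmetrizing and subtracting a constant, we may assume that $u$ is even and $u(0)=0$. Then $0\le u\le\lambda N$. Fix a learner and $\varepsilon\in(0,1/4)$.

*Step 1: replace switching by the norm.* Choose $r_0$ so that $\mathrm{sw}(\theta,\theta')\ge(1-\varepsilon)N(\theta-\theta')$ on the $A$-ball of radius $r_0$. Choose $r_1\le r_0$ so that the $A$-ball of radius $r_1$ has $N$-diameter at most $r_0^2/(8\lambda)$. For $r\le r_1/4$, let $F(\theta)=\chi(\|\theta\|_A)\theta$, where $\chi=1$ on $[0,2r]$, $\chi=0$ on $[r_1,\infty)$, and
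$$\chi(y)=\frac{\log(r_1/y)}{\log(r_1/2r)}\quad\text{on }[2r,r_1].$$
Since $|y\chi'(y)|\le1/\log(r_1/2r)$, the map $F$ is $(1+\varepsilon)$-Lipschitz for $N$ once $r$ is small. Fix any such $r$. For $\|\mu\|_A\le r$,
$$\ell_\mu(\theta)-\ell_\mu(F(\theta))\ge\tfrac12\big(1-\chi(\|\theta\|_A)\big)\,\|\theta\|_A\,(\|\theta\|_A-2r)\ge0.$$
This saving is at least $r_0^2/4$ when $\|\theta\|_A>r_0$.

Put $\tilde\theta_t=F(\hat\theta_t)$ and $\Delta_t=\tilde\theta_t-\tilde\theta_{t-1}$. If $\hat\theta_{t-1}$ and $\hat\theta_t$ both lie in the ball of radius $r_0$, their switching cost is at least $(1-2\varepsilon)N(\Delta_t)$. Otherwise $\lambda N(\Delta_t)\le r_0^2/8$, which is at most half the saving at an endpoint outside the ball. Hence $\mathcal C_T(\mu)\ge\tilde{\mathcal C}_T(\mu)$ for $\|\mu\|_A\le r$, where $\tilde{\mathcal C}_T$ is the cost of $\tilde\theta$ with $(1-2\varepsilon)N(\Delta_t)$ in place of the switching cost.

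*Step 2: reduce to tracking.* Draw $\mu\sim\mathcal N(0,\Omega/t_0)$ with $t_0=\sqrt T$. Since $\tilde\theta_t$ is bounded, $|\tilde{\mathcal C}_T(\mu)|=O(T(1+|\mu|^2))$. The event $\|\mu\|_A>r$ therefore contributes $o(W_T)$ to the prior average.

Let $\hat\mu_t$ be the posterior mean, and put $e_t=\hat\mu_t-\tilde\theta_t$. The posterior covariance is $\Omega/(t+t_0)$, and $\sum_{t=T}^{2T}\big(t^{-1}-(t+t_0)^{-1}\big)=O(T^{-1/2})$. Thus
$$\sup_{\|\mu\|_A\le r}\mathcal C_T(\mu)\ge(1-2\varepsilon)\mathcal B_T-o(W_T),\qquad \mathcal B_T=\sum_{t=T}^{2T}\tfrac12\mathbb E\|e_t\|_A^2+\lambda\sum_{t=T+1}^{2T}\mathbb EN(\Delta_t).$$
Here $e_{t+1}=e_t+\xi_{t+1}-\Delta_{t+1}$. The increment $\xi_{t+1}=\hat\mu_{t+1}-\hat\mu_t$ is a centered Gaussian, independent of the past, with covariance $(1+O(T^{-1/2}))\,t^{-2}\Omega$.

*Step 3: apply the potential.* Put $h_t=t^{-2/3}$ and $U_t(e)=h_tu(e/h_t)$. This function is $\lambda$-Lipschitz for $N$. Since $|\partial_h(hu(e/h))|\le2\lambda N(e)/h$, we also have $|U_{t+1}(e)-U_t(e)|=O(|e|/t)$. Taylor's theorem, whose expected remainder is $O(h_t^{-2}t^{-3})=O(t^{-5/3})$, gives
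$$\mathbb EU_{t+1}(e_{t+1})-\mathbb EU_t(e_t)+\lambda\mathbb EN(\Delta_{t+1})\ge\tfrac12t^{-4/3}\,\mathbb E\operatorname{tr}\big(\Omega\nabla^2u(e_t/h_t)\big)-O\big(t^{-5/3}+t^{-1}\mathbb E|e_t|\big).$$
By hypothesis, the first term on the right is at least $\rho t^{-4/3}-\frac12\mathbb E\|e_t\|_A^2$.

We claim that $\mathcal B_T\ge(\rho-o(1))W_T$. We may assume $\mathcal B_T\le\rho W_T$, so that $\sum_t\mathbb E|e_t|^2=O(T^{-1/3})$. By Cauchy–Schwarz, the error terms above then sum to $O(T^{-2/3})$. Moreover, some $T'\in[2T-T^{2/3},2T]$ has $\mathbb E|e_{T'}|^2=O(1/T)$, and hence $\mathbb EU_{T'}(e_{T'})=O(T^{-1/2})$. Summing over $T\le t<T'$ and using $U_T\ge0$ proves the claim. The price is thus at least $(1-2\varepsilon)\rho$, and $\varepsilon$ is arbitrary. ∎

### A.2 Proof of Proposition 4.3

We use two standard facts (see Villani, 2003, Chapters 2 and 4).

- *Brenier's theorem.* One compactly supported probability density can be pushed forward to any other by the gradient of a Lipschitz convex function on $\mathbb R^d$.
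- *Alexandrov's theorem.* A convex function has a second-order expansion almost everywhere. The resulting Hessian $\nabla^2$ is dominated by the distributional Hessian $D^2$, which is a positive semidefinite matrix measure.

The matrix $\Gamma=P^{-1}A$ is similar to a positive definite matrix, so it is stable. Put $J=\operatorname{tr}(AS)$. The Lyapunov equation and $P\Gamma=A$ give
$$\operatorname{tr}(P\Omega)=2J,\qquad P\Omega P=ASP+PSA.\tag{A.1}$$

*Step 1: a density in $K$ with small Fisher information.* Let
$$\chi(z)=\min\Big\{1,\ \frac{(\alpha+2sL-Z(z))_+}{sL}\Big\}.$$
Since $Z$ is $L$-Lipschitz, Gaussian concentration gives $\Pr[Z(g)>\alpha+sL]\le\exp(-s^2/2)$. Off this event $\chi=1$, and $|\nabla\chi|\le1/s$ almost everywhere. Writing $\varphi_d$ for the standard Gaussian density, we obtain for every unit vector $v$
$$2\big\|\partial_v(\chi\sqrt{\varphi_d})\big\|_{L^2}\le1+2s^{-1}\exp(-s^2/4),\qquad \big\|\chi\sqrt{\varphi_d}\big\|_{L^2}^2\ge1-\exp(-s^2/2).$$
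Normalize $\chi^2\varphi_d$ and push it forward by $z\mapsto(PSP)^{1/2}z/(\alpha+2sL)$. The result is a density $q=\psi^2$ supported in $K$, with $\psi$ Lipschitz and
$$4\int\nabla\psi\,\nabla\psi^\top\preceq\kappa^2(PSP)^{-1}.\tag{A.2}$$

*Step 2: a potential for each error distribution.* Let $p$ be a compactly supported probability measure. Let $\zeta_\delta$ be a smooth even mollifier supported in the ball of radius $\delta$, and put $p_\delta=p*\zeta_\delta$. Take a Lipschitz convex $\Phi$ whose gradient pushes $q$ to $p_\delta$, and set
$$u_0(z)=\max_{y\in K}\{\langle z,y\rangle-\Phi(y)\}.$$
Then $u_0$ is convex with gradient in $K$, so $u_\delta=u_0*\zeta_\delta$ belongs to $\mathcal U$.

For $q$-almost every $y$, the point $y$ is interior to $K$, and $\Phi$ and $u_0$ have second-order expansions at $y$ and $z=\nabla\Phi(y)$ respectively. For $u_0$ this holds because $p_\delta$ is absolutely continuous. Fix such a $y$, a vector $v$ and $\tau>0$. The function
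$$\varepsilon\mapsto u_0(z+\varepsilon v)+\Phi(y+\varepsilon\tau Pv)-\langle z+\varepsilon v,\ y+\varepsilon\tau Pv\rangle$$
is nonnegative near $0$ and vanishes at $0$. Its second-order coefficient is therefore nonnegative, which gives
$$\nabla^2u_0(z)\succeq2\tau P-\tau^2P\,\nabla^2\Phi(y)\,P.$$
Define the symmetric matrix $\Theta=\int q\,dD^2\Phi=-2\int\psi\,\nabla\Phi\,\nabla\psi^\top$. Integrate the last inequality against $q$, and bound both pointwise Hessians by the distributional ones. This yields
$$\int\nabla^2u_\delta\,dp=\int p_\delta\,dD^2u_0\succeq2\tau P-\tau^2P\Theta P.\tag{A.3}$$

Let $J'=\int\|z\|_A^2\,p_\delta=\int\|\nabla\Phi\|_A^2\,q$. By (A.1), the symmetry of $\Theta$, Cauchy–Schwarz and (A.2),
$$\operatorname{tr}(P\Omega P\,\Theta)=-4\int\psi\,\nabla\psi^\top PSA\,\nabla\Phi\le2\sqrt{J'}\Big(4\int\|SP\nabla\psi\|_A^2\Big)^{1/2}\le2\kappa\sqrt{JJ'}.\tag{A.4}$$
The last step uses $\operatorname{tr}\big(PSASP\,(PSP)^{-1}\big)=J$. Since $J'=\int\|z\|_A^2\,dp+O(\delta^2)$, (A.3) and (A.4) imply
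$$\int\mathcal Lu_\delta\,dp+O(\delta^2)\ \ge\ 2\tau J-\tau^2\kappa\sqrt{JJ'}+\tfrac12J'\ \ge\ 2\tau J-\tfrac12\tau^4\kappa^2J.$$
Taking $\tau=\kappa^{-2/3}$ and letting $\delta\downarrow0$, we find
$$\sup_{u\in\mathcal U}\int\mathcal Lu\,dp\ \ge\ \bar\rho:=\tfrac32J\kappa^{-2/3}=\tfrac34\operatorname{tr}(P\Omega)\,\kappa^{-2/3}.$$

*Step 3: one potential for all distributions.* The probability measures on $E=\{\|z\|_A^2\le2\bar\rho\}$ form a weakly compact convex set. The integral $\int\mathcal Lu\,dp$ is affine in each of $u$ and $p$, and continuous in $p$. The minimax theorem (Fan, 1953) therefore allows us to exchange $\min_p$ and $\sup_u$. So for each $\rho\in(0,\bar\rho)$, some $u\in\mathcal U$ has $\mathcal Lu\ge\rho$ on $E$. Outside $E$, the same inequality follows from the convexity of $u$. Lemma A.1 gives $\rho_\star\ge\bar\rho$.

Finally, $Z(z)\ge|\langle b,z\rangle|$ for some $b$ with $|b|=L$, so $L\le\sqrt{\pi/2}\,\alpha$. Substituting $s=2$ gives $\kappa\le9\alpha$. ∎

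### A.3 Proof of Theorem 1

Proposition 4.3 with $P=I$ shows that $\rho_\star>0$. It remains to analyze (2.2).

For $i\le t$ we have $\operatorname{Cov}(\bar Y_i,\bar Y_t)=\Omega/t$. Hence the increments $\delta_t=\bar Y_t-\bar Y_{t-1}$ are independent centered Gaussians with covariance $\Omega/(t(t-1))$, and $(\delta_i)_{2\le i\le t}$ is independent of $\bar Y_t$. The lag $e_t=\bar Y_t-\hat\theta_t$ obeys
$$e_t=(I-t^{-\beta}\Gamma)(e_{t-1}+\delta_t)-t^{-\beta}\Gamma(z_t-\bar Y_t).$$
Let $e_t^0$ solve the same recursion without its last term, starting from $e_1^0=0$.

For any stable linear map $M$, there are an inner-product norm and $b>0$ with $\|I-hM\|\le1-bh$ for small $h>0$. We combine this with an elementary fact about nonnegative sequences that satisfy $y_t\le(1-bt^{-\beta})y_{t-1}+t^{-\beta}\varepsilon_t$ with $\beta<1$. If $\varepsilon_t\to0$ then $y_t\to0$, and if $\varepsilon_t=O(1/t)$ then $y_t=O(1/t)$.

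Taking $M=\Gamma$ gives $\|e_t-e_t^0\|_{L^2}=O(1/t)$. Next, $S_t=t^{2-\beta}\operatorname{Cov}(e_t^0)$ satisfies
$$S_t=S_{t-1}+t^{-\beta}\big(\Omega-\Gamma S_{t-1}-S_{t-1}\Gamma^\top\big)+o(t^{-\beta})(1+\|S_{t-1}\|).$$
The map $X\mapsto\Gamma X+X\Gamma^\top$ is stable, so $S_t\to S_\Gamma$.

With remainders measured in $L^2$, we now have
$$\hat\theta_t-\mu=(\bar Y_t-\mu)-e_t^0+O(1/t),\qquad \hat\theta_t-\hat\theta_{t-1}=t^{-\beta}\Gamma\big(e_{t-1}^0+O(1/t)\big).$$
The first identity gives the loss formula, because $e^0_t$ is independent of $\bar Y_t$. The second gives $\mathbb EN(\hat\theta_t-\hat\theta_{t-1})=(m(\Gamma)+o(1))\,t^{-1-\beta/2}$. Both hold uniformly over bounded $\mu$.

The vector $\hat\theta_t-\mu$ is Gaussian with second moment $O(1/t)$, so it leaves any fixed ball around $0$ with exponentially small probability. Assumption 2.1 then gives the switching formula. Finally, $t^{-3/2}=o(t^{-1-\beta/2})$, and $\max\{\beta-2,\,-1-\beta/2\}\ge-4/3$ with equality only at $\beta=2/3$. ∎

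### A.4 Proof of Theorem 2

A linear change of coordinates reduces to $B=I$ and $G=A^{1/2}$. Put $\gamma_0=(D/2\lambda^2)^{1/3}$, so that $\Gamma_0=\gamma_0G$ and $\rho_0=\frac32\lambda^2\gamma_0^2$. Let $S=S_{\Gamma_0}$ and
$$V=\Gamma_0S\Gamma_0=\int_0^\infty\Gamma_0\exp(-h\Gamma_0)\,\Omega\,\exp(-h\Gamma_0)\Gamma_0\,dh.$$
Since $\int_0^\infty\Gamma_0\exp(-2h\Gamma_0)\,dh=I/2$, we have
$$\operatorname{tr}V=\tfrac12\operatorname{tr}(\Gamma_0\Omega)=\lambda^2\gamma_0^4,\qquad \|V\|_{\rm op}\le\tfrac12\big\|\Gamma_0^{1/2}\Omega\Gamma_0^{1/2}\big\|_{\rm op}=\frac{\operatorname{tr}V}{d_{\rm eff}}.$$
Thus $\rho(\Gamma_0)\le\operatorname{tr}V/(2\gamma_0^2)+\lambda\sqrt{\operatorname{tr}V}=\rho_0$.

For the lower bound, apply Proposition 4.3 with $P=G/\gamma_0$. Then $P^{-1}A=\Gamma_0$ and $\frac34\operatorname{tr}(P\Omega)=\rho_0$. Also $PSP=\lambda^2V/\operatorname{tr}V$, so $\alpha\le1$ and $L\le d_{\rm eff}^{-1/2}$. The choice $s=2$ gives the factor $9^{-2/3}>1/5$. The choice $s=\sqrt{2\log(2d_{\rm eff})}$ gives $\kappa\le1+C\sqrt{\log(2d_{\rm eff})/d_{\rm eff}}$. ∎

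### A.5 Proof of Theorem 3(a)

*Step 1: the best EMA.* Put $S=S_\Gamma$ and $M=\Gamma S$. By Lyapunov's theorem, stable matrices correspond bijectively to pairs $(S,M)$ with $S\succ0$ and $M+M^\top=\Omega$. In these variables,
$$\rho(\Gamma)=\tfrac12\operatorname{tr}(AS)+f(V),\qquad V=MS^{-1}M^\top,\qquad f(V)=\lambda\,\mathbb EN(V^{1/2}g).$$
The constraint on $M$ makes $M^{-1}$ exist and be uniformly bounded. On a sublevel set, $S$ and $V$ are bounded. So are $MM^\top\preceq\|S\|_{\rm op}V$ and $S^{-1}=M^{-1}VM^{-\top}$. Sublevel sets are therefore compact, and a minimizer exists. Fix one.

The function $f$ is smooth on positive definite matrices. Let $R=2\nabla f(V)$, a symmetric matrix. The differential of the objective is
$$\tfrac12\operatorname{tr}\big((A-\Gamma^\top R\Gamma)\,dS\big)+\operatorname{tr}\big(R\Gamma\,dM^\top\big),$$
where $dS$ is symmetric and $dM$ is antisymmetric. Hence $A=\Gamma^\top R\Gamma$, and $P=R\Gamma$ is symmetric. It follows that $R\succ0$ and $P\Gamma=A$. Also $P\succ0$, because $R^{-1/2}PR^{-1/2}$ is symmetric and similar to $\Gamma$.

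Since $f$ is homogeneous of degree $1/2$, we have $f(V)=\operatorname{tr}(RV)=\operatorname{tr}(AS)$. By (A.1), $\rho_{\rm EMA}=\frac34\operatorname{tr}(P\Omega)$. Proposition 4.3 now gives
$$\rho_{\rm EMA}\le(9\alpha)^{2/3}\rho_\star.$$

*Step 2: bound $\alpha$.* Differentiate $f(XX^\top)=\lambda\,\mathbb EN(Xg)$ at $X=V^{1/2}$. Since $PSP=RVR$, we obtain
$$\alpha=\mathbb E\,N^*(\Xi g),\qquad\text{where}\quad\Xi=\lambda^{-1}RV^{1/2}=\mathbb E\big[\nabla N(V^{1/2}g)\,g^\top\big].\tag{A.5}$$

The probability that two rollouts agree is a positive semidefinite kernel in the parameters. Thus $\sum_{i,j}c_ic_j\,\mathrm{sw}(\theta_i,\theta_j)\le0$ whenever $\sum_ic_i=0$. By Assumption 2.1, the same holds for $N(\theta_i-\theta_j)$. A normed space with this property is linearly isometric to a subspace of $L^1$ (Bretagnolle et al., 1966). Every $d$-dimensional subspace of $L^1$ embeds linearly in $\ell_1^n$ with distortion at most $2$, for some $n\le Cd\log(2d)$ (Talagrand, 1990). So there are vectors $a_1,\dots,a_n$ with $N\le\sum_i|\langle a_i,\cdot\rangle|\le2N$. Dually,
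$$\{N^*\le1\}\subseteq\Big\{\sum_i\sigma_ia_i:\ |\sigma_i|\le1\Big\}\subseteq\{N^*\le2\}.$$
Write $\nabla N(V^{1/2}g)=\sum_i\sigma_i(g)a_i$ with measurable $|\sigma_i|\le1$. Then $\Xi=\sum_ia_ib_i^\top$, where $b_i=\mathbb E[\sigma_i(g)g]$ has $|b_i|\le1$. Therefore
$$\alpha\le2\,\mathbb E\max_i|\langle b_i,g\rangle|\le2\sqrt{2\log(2n)}\le C\sqrt{\log(2d)}.\qquad∎$$

### A.6 Proof of Theorem 3(b)

Let $k=\lfloor\log_5d\rfloor$. Choose $Q\in\mathbb R^{k\times d}$ whose columns $q_i$ are unit vectors that include a $1/2$-net of the sphere. Their convex hull contains the ball of radius $1/2$. Hence there is an odd measurable map $\Lambda:\mathbb R^k\to\mathbb R^d$ with $Q\Lambda(y)=y$ and $\|\Lambda(y)\|_1\le2|y|$.

Take $\lambda=1$ and $N=\|\cdot\|_1$, which Example 2.1 realizes. Fix $\Omega\succ0$ with $Q\Omega Q^\top=I_k$. Let $A=Q^\top Q+\varepsilon I$, where $\varepsilon>0$ is chosen below.

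*Every EMA has price at least $k/8$.* Let $e\sim\mathcal N(0,S_\Gamma)$, $v=\Gamma e$ and $J=\mathbb E|Qe|^2$. Let $\Pi$ project onto the $\lceil k/2\rceil$ lowest eigendirections of $\operatorname{Cov}(Qe)$. The corresponding eigenvalues are at most $2J/k$. By the Lyapunov equation, Cauchy–Schwarz and the Gaussianity of $v_i$,
$$\frac k2\le\operatorname{tr}(\Pi Q\Omega Q^\top)=2\sum_i\mathbb E\big[v_i\langle q_i,\Pi Qe\rangle\big]\le2\sqrt{\frac{\pi J}{k}}\ \mathbb E\|v\|_1 .$$
Thus $\rho(\Gamma)\ge J/2+k^{3/2}/(4\sqrt{\pi J})\ge k/8$, for every $\varepsilon$.

*A nonlinear learner has price at most $3k^{2/3}$.* Put $\tau=k^{-1/3}$ and fix an integer $n$. The learner moves only at the times $t_0=1$ and $t_{j+1}=t_j+\lceil\tau t_j^{2/3}\rceil$. If $n$ divides $j$, it resets to $\bar Y_{t_j}$. Otherwise it adds $\Lambda(Q\xi_j)$, where $\xi_j=\bar Y_{t_j}-\bar Y_{t_{j-1}}$. The $\xi_j$ are independent centered Gaussians with covariance $(\tau+o(1))\,t_j^{-4/3}\Omega$.

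The lag $e_t=\bar Y_t-\hat\theta_t$ is a function of $(\delta_i)_{i\le t}$ from Section A.3. It is therefore independent of $\bar Y_t$, and the excess loss is $\frac12\mathbb E\|e_t\|_A^2$. Below, $C_d$ depends on $Q$ and $\Omega$, but not on $n$ or $\varepsilon$.

- Since $Qe_{t_j}=0$, we have $\mathbb E|Qe_t|^2\le(k\tau+o(1))\,t^{-4/3}$.
- Since $\Lambda$ is odd, $e_t$ is a sum of at most $n$ independent centered terms. Hence $\mathbb E|e_t|^2\le C_dn\,t^{-4/3}$.
- For the same reason, a reset has expected $\ell_1$ length at most $C_d\sqrt n\,t^{-2/3}$.
- Any other move has expected $\ell_1$ length at most $(2\sqrt{k\tau}+o(1))\,t^{-2/3}$.

The lag is bounded by a constant times a sum of at most $n$ norms of Gaussian increments. The learner thus leaves a fixed ball around $\mu$ with exponentially small probability, and Assumption 2.1 applies. Moves are spaced $(\tau+o(1))\,t^{2/3}$ apart, so the price is at most
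$$\frac{k\tau}{2}+2\sqrt{\frac k\tau}+C_d\,\varepsilon n+\frac{C_d}{\sqrt n}.$$
Choose $n$ large and then $\varepsilon$ small, so that this is at most $3k^{2/3}$. Then $\rho_{\rm EMA}/\rho_\star\ge k^{1/3}/24$. ∎

### A.7 Proofs of Corollary 4.1 and Proposition 4.2

*Corollary 4.1.* Take $\lambda=2x/m$, so that $\rho_\star\le3x$. For the best $\Gamma$, the AM–GM inequality and Theorem 3(a) give
$$3\big(\lambda^2x(\Gamma)m(\Gamma)^2/4\big)^{1/3}\le\rho(\Gamma)\le3Cx\log^{1/3}(2d).$$
Hence $x(\Gamma)m(\Gamma)^2\le C^3\log(2d)\,xm^2$. Replacing $\Gamma$ by $b\Gamma$ divides $x(\Gamma)$ by $b$ and multiplies $m(\Gamma)$ by $\sqrt b$. Choosing $b=x(\Gamma)/x$ proves the first claim. The second is a rearrangement of $3x\ge(1-o(1))\rho_0$. ∎

*Proposition 4.2.* Write $a^\top\Omega a=\sigma^2$ and put $\rho=\frac12(3\lambda\omega\sigma^2/2)^{2/3}$. Let $u_1$ be the classical one-dimensional potential: the even function with $u_1(0)=0$ and $u_1''(y)=(2\rho-y^2)_+/\sigma^2$. Then $|u_1'|\le\lambda\omega$. By (2.1), the function $u(z)=\mathbb E\,u_1(\langle a,z\rangle)$ belongs to $\mathcal U$, and
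$$\mathcal Lu(z)=\tfrac12\,\mathbb E\big[(2\rho-\langle a,z\rangle^2)_++\langle a,z\rangle^2\big]\ge\rho.$$
Lemma A.1 gives $\rho_\star\ge\rho$. On the other hand, $\rho(\gamma I)=\sigma^2/(4\gamma)+\lambda\omega\sigma\sqrt{\gamma/\pi}$. Its minimum over $\gamma$ is $3\big(\lambda^2\omega^2\sigma^4/(16\pi)\big)^{1/3}=(6/\pi)^{1/3}\rho$. ∎

### A.8 Proof of Proposition 3.1

We may shrink $r$ so that $\mathrm{sw}(\theta,\theta')\ge N(\theta-\theta')/2$ on the $A$-ball of radius $3r$. Draw $\mu$ from a centered law on the $A$-ball of radius $r$ with covariance $\Omega/t_0$, for a large constant $t_0$. Let $l_t$ be the expected loss at step $t$ under this prior.

The risk of an affine estimator depends only on the first two moments of the prior. The Bayes risk for the matching Gaussian prior therefore gives $l_t\ge\operatorname{tr}(A\Omega)/(2(t+t_0))$. Up to $O(1/T)$, the prior average of $\mathcal C_T$ is thus a sum of nonnegative loss and switching terms.

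Suppose this average tends to zero along a subsequence. On the corresponding windows, $\max_tl_t\to0$. Since $l_t\ge\frac12\eta_t^2\operatorname{tr}(A^3\Omega)$, also $\max_t\eta_t\to0$. With probability bounded away from zero, $\|\hat\theta_{t-1}\|_A\le2r$ and the next stochastic gradient has length in $[1,2]$. The expected switching cost at step $t$ is therefore at least a fixed multiple of $\eta_t$, so $\sum_{T<t\le2T}\eta_t\to0$.

Now $l_t\ge(1-\eta_t\|A\|_{\rm op})^2\,l_{t-1}$, and hence $l_t\ge(1-o(1))\operatorname{tr}(A\Omega)/(2T)$ throughout the window. The average of $\mathcal C_T$ is then at least $\frac12(1-\log2)\operatorname{tr}(A\Omega)-o(1)$, a contradiction. ∎
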